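# The Query Probabilities Expressible in Generative Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Datalog specifies a statistical model by rules whose conclusions draw values from discrete distributions. We determine which query probabilities such rules can express. Consider a target that assigns a probability to every database over the reals and every answer tuple, and that is invariant under renaming of values. We associate with it a combinatorial quantity, its *imitation gap*. Over all programs whose distributions are Borel in their parameters, the infimum of the worst-case error is exactly half the gap. The infimum is the same if all outcomes must be finite, or if only Flip and Poisson may be used, with real constants.

This yields an exact criterion for removing observations from a program, up to arbitrarily small error in the marginals of an output relation, whenever these marginals are invariant. Ferromagnetic Ising posteriors with a positive field meet the criterion. Parity-check posteriors do not, and no Borel program approximates them better than a constant does. One continuous distribution, or one key constraint, makes every monotone invariant target exactly expressible. Without the Borel assumption, whether discrete distributions suffice is independent of ZFC.

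## 1. Introduction

A basic question about a probabilistic programming language is which models it can describe. For sequential languages the answer is familiar. A fair coin and a loop simulate any computable discrete distribution [17], and conditioning on a decidable event of positive probability can be replaced by repeated trials. The choice of primitives is largely a matter of convenience.

Bárány, ten Cate, Kimelfeld, Olteanu and Vagena [5] proposed a language of a different kind. A *generative Datalog* program is an unordered set of rules whose conclusions may contain draws from discrete distributions. Observations are integrity constraints. They asked when the chase is *self-conjugate*, meaning that the posterior can be generated without backtracking. They also proposed adding continuous distributions, which Grohe et al. [13] later did. To our knowledge, the expressive power of the language has not been characterized, and it was not known whether continuous distributions let it express more query probabilities.

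As an example, suppose that the input relation $\mathrm{Check}(x,y,z)$ lists parity checks on unknown bits, and let $\mathrm{Dom}$ hold the input values. Take the rules

$$\mathrm{Val}(x,\mathsf{Flip}[1/2])\leftarrow \mathrm{Dom}(x),\qquad Q(x)\leftarrow \mathrm{Val}(x,0),\tag{1}$$

and observe that the three bits of every check have an even sum. The posterior probability of $Q(a)$ is $1$ if the checks force $a$ to be zero, and $1/2$ otherwise. It is monotone in the input and computable in polynomial time. One might expect it to be expressible without observations, since generative programs can run unbounded computations on the numbers they draw. We show that no program with Borel discrete distributions approximates it, in the worst case, better than the constant $3/4$.

The reason is that a rule sees boundedly many input values at a time. To keep track of more, a program has to give them names, and names drawn from a countable set collide on large inputs. Collisions let a large instance imitate a small one. We describe these imitations combinatorially and show that they are the only obstacle.

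Our results concern *generic queries*, that is, isomorphism-invariant assignments of probabilities to answer tuples.

- The optimal error of Borel programs on a generic query is half its imitation gap. Programs with finite outcomes approach this optimum, and so do programs over Flip and Poisson alone (Theorem 3.4).
- A generic posterior marginal can be approximated arbitrarily well by Borel programs without observations if and only if its gap is zero. Both cases occur for standard models (Section 6).
- One continuous distribution, or one key constraint, allows every monotone generic query to be expressed exactly (Theorem 7.1).
- The definition in [5] does not require measurability. Under that definition, the posterior marginal of (1) is expressible without observations if and only if $2^{\aleph_0}<\aleph_\omega$ (Corollary 7.3).

The characterization is for the probabilities of individual facts. It does not describe the expressible joint distributions, and the programs we construct are not meant to be efficient.

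**Related Work.** Later work on generative Datalog has concentrated on semantics, for continuous distributions [13] and for stable negation [3]. The expressive power of probabilistic logic programs has been studied for projective families of distributions [14, 21]. Our queries need not be projective. Eickmeyer and Grohe [8] study logics with a fixed finite vocabulary of random relations over the input domain. Their model has neither drawn numerical values nor recursion through sampling.

Our lower bound builds on the connection between Datalog, pebble games and treewidth, due to Kolaitis and Vardi [18], Feder and Vardi [11], and Dalmau, Kolaitis and Vardi [7]. Those results concern deterministic programs on a fixed domain. Here a program may draw infinitely many values, use input values as parameters, and err. The matching upper bound combines color-coding [2] with an argument in the style of the sunflower lemma [10].

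Rudolph and Thomazo [20] proved that existential rules express all recursively enumerable homomorphism-closed queries. Theorem 7.1(a) adapts their idea of enumerating the database with fresh values. The set theory in Section 7 goes back to Kuratowski [19]. Ben-David et al. [6] used the same threshold $\aleph_\omega$ to obtain an independence result in learning theory.

**Organization.** Section 2 fixes notation, and Section 3 defines the gap and states the characterization. Sections 4 and 5 prove its two directions. Section 6 treats self-conjugacy, and Section 7 treats extensions of the language. Sections 8 and 9 discuss further directions and conclude. Four proofs are deferred to the appendix.

## 2. Preliminaries

**Instances and queries.** Fix a finite input schema and an arity $r\ge0$. An *instance* is a finite set of facts over the reals. Its set of values is written $\mathrm{adom}$ and is assumed nonempty. A *pointed instance* $A$ is an instance with a distinguished tuple $\mathbf a\in\mathrm{adom}(A)^r$. Homomorphisms preserve facts and distinguished tuples.

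A *query* is a function $q$ from pointed instances to $[0,1]$. It is:

- *generic* if it is invariant under isomorphism;
- *monotone* if $q(A)\le q(B)$ whenever there is an injective homomorphism $A\to B$;
- *semicomputable* if the pairs $(A,t)$ with $A$ over $\mathbb N$, $t$ rational and $t<q(A)$ are recursively enumerable (r.e.);
- *Boolean* if $r=0$ and its values are $0$ and $1$.

**Programs.** We follow [5]. A *parameterized distribution* $\delta$ has a countable sample space $\Omega_\delta\subseteq\mathbb R$. It assigns to each parameter vector $\mathbf p\in\mathbb R^d$ a distribution $\delta[\mathbf p]$ on $\Omega_\delta$. It is *Borel* if $\mathbf p\mapsto\delta(v\mid\mathbf p)$ is Borel for every $v$. Examples are $\mathsf{Flip}$, $\mathsf{Poisson}$ and $\mathsf{Geo}$, which we take to be concentrated on $0$ when the parameter is out of range. A function with countable range can be used as a point mass, such as the successor $\mathsf{Succ}[n]$ on $\mathbb N$.

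A *program* is a finite set of Datalog rules in which each head may contain one term $\delta[\mathbf p]$. Bodies may be empty, head variables occur in the body, and constants are arbitrary reals. A program is Borel if its distributions are. Unless stated otherwise, programs are discrete and have no observations.

**Outcomes.** A *key* is a head atom with a distributional term in which all other arguments and all parameters have been instantiated. The chase of [5] makes at most one draw per key. We may therefore fix the draws in advance, in a *table* $\omega$ whose entries $\omega(\kappa)$ are independent and have the distributions named in their keys. Only countably many keys are relevant to a given input.

The outcome is the least set of facts that contains the input and is closed under the rules, with distributional terms evaluated by $\omega$. A fair chase that reads its draws from $\omega$ produces this set, so its law is the measure defined in [5]. Every derived fact has a finite proof tree. Input facts have height $0$.

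A program $\mathcal G$ has an output relation $Q$ of arity $r$. We write $p_{\mathcal G}(A)$ for the probability that $Q(\mathbf a)$ is derived on $A$. The *error* of $\mathcal G$ on $q$ is

$$\mathrm{err}(\mathcal G,q)=\sup_A|p_{\mathcal G}(A)-q(A)|.$$

The function $p_{\mathcal G}$ itself need not be generic.

**Observations.** A program with observations also has a finite set of constraints. An input is *legal* if the constraints hold with positive probability. The *posterior query* is the conditional probability of $Q(\mathbf a)$ given the constraints.

## 3. The Imitation Gap

### 3.1 Unravellings and Imitations

We begin with a standard object that records what can be seen of an instance through a window of $k$ values. Throughout, $k,m\ge1$.

**Definition 3.1 (Unravelling).** Let $A$ be a pointed instance. A *node* is a sequence $t$ of at most $m$ subsets of $\mathrm{adom}(A)\setminus\mathbf a$, each of size at most $k$. The nodes form a tree under extension. The *bag* $X_t$ consists of the entries of $\mathbf a$ and the last set of $t$, if there is one.

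The elements of $U_{k,m}(A)$ are the pairs $(t,a)$ with $a\in X_t$. We identify $(t,a)$ with $(t',a)$ whenever $t'$ is a child of $t$ and $a\in X_t\cap X_{t'}$. Write $\iota_t(a)$ for the class of $(t,a)$, and put $\pi(\iota_t(a))=a$. The facts of $U_{k,m}(A)$ are the facts $\iota_t(f)$, for $f$ a fact of $A$ with all its values in $X_t$.

Each entry of $\mathbf a$ has a single copy, and these copies form the distinguished tuple. The map $\pi$ is a homomorphism to $A$. Without the distinguished elements, the unravelling has treewidth less than $k$. Conversely, a homomorphism to $A$ from a structure of treewidth less than $k$ factors through $\pi$ for large $m$: send each node of a tree decomposition to the sequence of images of the bags above it.

**Definition 3.2 (Imitation).** A pointed instance $B$ is a *$(k,m)$-imitation* of $A$ if there are homomorphisms $h_1,\dots,h_m:U_{k,m}(A)\to B$, not necessarily distinct, with the following properties.

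1. If $h_i(u)=h_j(v)$, then $\pi(u)=\pi(v)$. Thus each element $h_i(u)$ has a well-defined *color* $\pi(u)$.
2. Call an element *shared* if it lies in the image of $h_i$ for at least two indices $i$. No two shared elements have the same color.

The images resemble the petals of a sunflower. An element of $A$ may be split into many copies, but at most one copy is used by several petals. An image element that is not shared is *private*.

Any instance into which $A$ embeds is an imitation of $A$: take every $h_i$ to be $\pi$ followed by the embedding. By restriction, a $(k,m)$-imitation is also an imitation for smaller $k$ and $m$.

**Definition 3.3 (Gap).** For a generic query $q$, put

$$q_{k,m}(A)=\inf\{q(B): B\text{ is a }(k,m)\text{-imitation of }A\},\qquad q_k(A)=\sup_m q_{k,m}(A).$$

The *imitation gap* of $q$ is

$$\mathrm{gap}(q)=\inf_k\ \sup_A\ \big(q(A)-q_k(A)\big).$$

The numbers $q_{k,m}(A)$ are nondecreasing in $k$ and $m$, and are at most $q(A)$. A query with gap zero is monotone.

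### 3.2 The Characterization

**Theorem 3.4.** *Let $q$ be a generic query. Then*

$$\inf_{\mathcal G}\ \mathrm{err}(\mathcal G,q)=\tfrac12\,\mathrm{gap}(q),$$

*where $\mathcal G$ ranges over any one of the following classes:*

1. *all Borel programs;*
2. *the Borel programs all of whose possible outcomes are finite;*
3. *the programs that use only $\mathsf{Flip}$ and $\mathsf{Poisson}$.*

*If $q$ is monotone and semicomputable, then rational constants suffice in class 3.*

The proof occupies Sections 4 and 5. It follows that a generic query computed by any Borel program can be approximated arbitrarily well with Flip and Poisson. These programs need no built-in arithmetic, order or negation.

**Corollary 3.5.** *A generic Boolean query is computed with error less than $1/2$ by a program over $\mathsf{Flip}$ and $\mathsf{Poisson}$ with rational constants if and only if it is r.e. and has gap zero. In that case the error can be made arbitrarily small.*

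*Proof.* The gap of a Boolean query is $0$ or $1$. An r.e. query of gap zero is monotone and semicomputable, so Theorem 3.4 applies. Conversely, error less than $1/2$ forces the gap to be zero. With rational constants, $p_{\mathcal G}$ is semicomputable, by exploring finite parts of the chase tree. The query is $\{A:p_{\mathcal G}(A)>1/2\}$, so it is r.e. ∎

### 3.3 Homomorphisms and Treewidth

The gap takes a simple form for queries that do not decrease along homomorphisms. When we apply a query to an unravelling, we discard the elements that occur in no fact.

**Proposition 3.6.** *Suppose that $q(A)\le q(B)$ whenever there is a homomorphism $A\to B$, and that $k$ is at least the maximum input arity. Then $q_k(A)=\sup_m q(U_{k,m}(A))$.*

*Proof.* Every $(k,m)$-imitation receives a homomorphism from $U_{k,m}(A)$, so $q_{k,m}(A)\ge q(U_{k,m}(A))$.

For the converse, note that every element of $U_{k,m}(A)$ occurs in a fact of $U_{k,m+1}(A)$. Glue $m$ copies of the latter at their distinguished elements. The result is a $(k,m)$-imitation of $A$ that maps homomorphically to $U_{k,m+1}(A)$. Hence $q_{k,m}(A)\le q(U_{k,m+1}(A))$. ∎

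Together with the remarks after Definition 3.1, this gives the following.

**Corollary 3.7.** *A homomorphism-closed Boolean query is computed with error less than $1/2$ by a Borel program if and only if, for some $k$, every accepted instance receives a homomorphism from an accepted instance of treewidth less than $k$.*

For the query "there is no homomorphism to $H$", with $H$ finite, this condition is equivalent to definability in Datalog [11]. For these queries, Borel discrete sampling adds no power at all.

**Example 3.8.** Sampling does help with other queries. Consider the existence of two vertex-disjoint directed paths between given pairs of terminals. This is not expressible in Datalog with inequality [18]. The inclusion of two such paths in $A$ factors through $U_{2,m}(A)$ for large $m$. By property 1 of Definition 3.2, their images in an imitation remain disjoint. So the gap is zero.

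## 4. Imitations Mislead Programs

This section proves the lower bound in Theorem 3.4. The alternative hypothesis on the continuum is needed in Section 7.

**Theorem 4.1.** *Let $q$ be generic, and let $\mathcal G$ have at most $k$ variables per rule. Assume that $\mathcal G$ is Borel or that $2^{\aleph_0}\ge\aleph_\omega$. Then, for all $A$,*

$$q(A)-q_k(A)\le2\,\mathrm{err}(\mathcal G,q).$$

Let $V$ be the countable set consisting of the constants of $\mathcal G$ and the sample spaces of its distributions. Fix $A$ with $\mathrm{adom}(A)=\{a_1,\dots,a_n\}$ disjoint from $V$. Maps defined on values of $A$ are extended by the identity on $V$, and are applied to facts and keys componentwise.

### 4.1 Lifting Proofs

Let $F$ be a finite set of keys over $\mathrm{adom}(A)\cup V$. An assignment $w:F\to V$ is *$D$-accepting* if $Q(\mathbf a)$ has a proof tree on $A$ of height at most $D$ that uses only keys in $F$, with the values given by $w$.

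Let $h:U_{k,D}(A)\to B$ be a homomorphism. A *lift* of $\kappa\in F$ under $h$ is a key $h\iota_t(\kappa)$, where $X_t$ contains all the values of $A$ that occur in $\kappa$.

**Lemma 4.2.** *Suppose that $w$ is $D$-accepting, and that $\omega(\kappa')=w(\kappa)$ for every lift $\kappa'$ under $h$ of every $\kappa\in F$. Then $Q(\mathbf b)$ is derived on $B$ with the table $\omega$, where $\mathbf b$ is the distinguished tuple of $B$.*

*Proof.* We prove the following by induction on $d$. Let $f$ have a proof tree of height at most $d$ under $w$. Let $t$ be a node of depth at most $D-d$ whose bag contains the values of $A$ in $f$. Then $h\iota_t(f)$ is derived on $B$.

If $f$ is an input fact, then $\iota_t(f)$ is a fact of the unravelling. Otherwise, consider the last rule application. It assigns at most $k$ values of $A$ to its variables, so some child $t'$ of $t$ has all of them in its bag. Constants and drawn values lie in $V$. Hence the values of $A$ in $f$ also lie in $X_{t'}$, and $\iota_{t'}(f)=\iota_t(f)$.

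By induction, the images of the body facts under $h\iota_{t'}$ are derived. The image of the key, if there is one, is a lift and receives the same value. So the same rule derives $h\iota_t(f)$. Finally, take $f=Q(\mathbf a)$ and let $t$ be the root. ∎

### 4.2 Input Values as Parameters

A program may use an input value as a parameter. Different copies of an element may then give rise to different distributions. The next lemma lets us choose copies that behave alike. Let $P$ be the set of $n$-tuples of distinct reals outside $V$.

**Lemma 4.3.** *Let $P$ be the union of countably many sets $E_c$, and let $N(c)$ be positive integers. Assume that the sets $E_c$ are Borel or that $2^{\aleph_0}\ge\aleph_n$. Then some $E_c$ contains a box $Y_1\times\dots\times Y_n$ with $|Y_i|=N(c)$ for all $i$.*

The sides of such a box are pairwise disjoint and avoid $V$. The lemma combines standard facts of Ramsey theory (cf. [9, 19]), and we prove it in the appendix.

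### 4.3 Proof of Theorem 4.1

Put $\eta=\mathrm{err}(\mathcal G,q)$ and fix $\varepsilon>0$. We may assume that $q(A)-\eta-\varepsilon>0$. For $\mathbf x\in P$, write $A[\mathbf x]$ and $\kappa[\mathbf x]$ for the results of replacing each $a_i$ by $x_i$.

**Certificates.** A *certificate* is a tuple $c=(D,F,W,\rho)$. Here $W$ is a finite set of $D$-accepting assignments on $F$. The map $\rho$ gives a rational number in $(0,1]$ to each pair $(\kappa,w(\kappa))$ with $\kappa\in F$ and $w\in W$. We require that

$$\sum_{w\in W}\ \prod_{\kappa\in F}\rho(\kappa,w(\kappa))>q(A)-\eta-\varepsilon.\tag{2}$$

The certificate is *valid at* $\mathbf x$ if $\Pr[\omega(\kappa[\mathbf x])=v]\ge\rho(\kappa,v)$ for all pairs $(\kappa,v)$ in the domain of $\rho$.

There are countably many certificates, and one of them is valid at each $\mathbf x\in P$. Indeed, $p_{\mathcal G}(A[\mathbf x])\ge q(A)-\eta$. After enumerating the keys, acceptance is the increasing union over $D$ of the events that the first $D$ keys receive a $D$-accepting assignment. Choose $D$ large, keep finitely many assignments of positive probability, and round the masses down.

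For a certificate $c$, let $\rho_0$ be the least value of $\rho$, or $1$ if $F$ is empty. Let $L$ be $|F|$ times the number of nodes of depth at most $D$. Choose $m(c)\ge\max(D,2)$ such that

$$(1-\rho_0^{L})^{m(c)}\le\varepsilon,$$

and put $N(c)=m(c)\,|U_{k,m(c)}(A)|$. If $\mathcal G$ is Borel, so is the set of tuples at which $c$ is valid. Lemma 4.3 therefore gives a certificate $c$ that is valid throughout a box $Y_1\times\dots\times Y_n$ with sides of size $N(c)$. Write $m=m(c)$.

**Placing an imitation in the box.** Let $B$ be any $(k,m)$-imitation of $A$, witnessed by $h_1,\dots,h_m$. Rename its values so that the elements of color $a_i$ lie in $Y_i$. This does not change $q(B)$. Consider lifts under the restrictions of the maps $h_j$ to $U_{k,D}(A)$.

Every lift of $\kappa$ equals $\kappa[\mathbf x]$ for some $\mathbf x$ in the box. It therefore takes the value $v$ with probability at least $\rho(\kappa,v)$. A lift also determines $\kappa$, through the colors.

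**The shared draws.** Let $F_0$ consist of the keys in $F$ whose values from $A$ are all colors of shared elements. No two shared elements have the same color, so some point $\mathbf x^*$ of the box has every shared element as a coordinate.

Let $E$ be the event that $(\omega(\kappa[\mathbf x^*]))_{\kappa\in F_0}$ is the restriction of a member of $W$. This event occurs whenever $(\omega(\kappa[\mathbf x^*]))_{\kappa\in F}$ belongs to $W$. By (2),

$$\Pr[E]>q(A)-\eta-\varepsilon.$$

**The private draws.** Condition on values of the keys $\kappa[\mathbf x^*]$, $\kappa\in F_0$, for which $E$ holds, and fix $w\in W$ extending them. A lift that contains no private element is one of these keys, and it already has the value prescribed by $w$.

Every other lift under $h_j$ contains an element private to $h_j$. It is therefore distinct from the conditioned keys and from all lifts under the other maps. There are at most $L$ such lifts for each $j$. So the $m$ events "all lifts under $h_j$ have the values prescribed by $w$" are conditionally independent, and each has probability at least $\rho_0^L$. With probability at least $1-\varepsilon$, one of them occurs.

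By Lemma 4.2, $p_{\mathcal G}(B)\ge q(A)-\eta-2\varepsilon$. Hence $q(B)\ge q(A)-2\eta-2\varepsilon$. This holds for every $(k,m)$-imitation, so $q_k(A)\ge q(A)-2\eta-2\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

## 5. Programs That Approach the Bound

The program we construct runs a randomized test for every instance $A$. The test is likely to accept $A$ and unlikely to accept anything that is not an imitation of $A$.

### 5.1 A Test with Random Names

Fix $A$, $k$ and $m$, and write $U=U_{k,m}(A)$. Give each value $b$ of an instance $B$ an independent uniform name $\nu(b)\in\{0,1\}^\ell$. We say that $B$ *passes* if there are an injection $g:\mathrm{adom}(A)\to\{0,1\}^\ell$ and a homomorphism $h:U\to B$ with

$$\nu\circ h=g\circ\pi.\tag{3}$$

**Lemma 5.1.** *From $A,k,m$ and a rational $\varepsilon>0$ one can compute $\ell$ such that:*

1. *every $B$ isomorphic to $A$ passes with probability at least $1-\varepsilon$;*
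2. *every $B$ that is not a $(k,m)$-imitation of $A$ passes with probability at most $\varepsilon$.*

The length $\ell$ does not depend on the size of $B$. This is essential, since a program cannot tell when it has seen its whole input.

*Proof.* Let $n=|\mathrm{adom}(A)|$. In case 1, $B$ passes whenever $\nu$ is injective, and this fails with probability at most $n^22^{-\ell}$.

For case 2, call a homomorphism $h:U\to B$ *coherent* if $h(u)=h(v)$ implies $\pi(u)=\pi(v)$. A coherent map colors its image. A map satisfying (3) is coherent, and elements of the same color in its image have the same name. We shall find a bounded set of pairs of distinct values of $B$ such that every coherent map gives the same color to the two members of some pair.

Let $\sigma$ be a partial injection from $\mathrm{adom}(A)$ to $\mathrm{adom}(B)$. Say that a coherent $h$ *contains* $\sigma$ if each $\sigma(a)$ lies in its image and has color $a$. Consider sequences of coherent maps that contain $\sigma$ and whose images pairwise intersect only within the image of $\sigma$. Repetitions are allowed.

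Such a sequence of length $m$ would make $B$ a $(k,m)$-imitation. So there is a sequence of length less than $m$ that cannot be extended. Let $Z_\sigma$ be the union of its images, minus the image of $\sigma$. Then $|Z_\sigma|\le m|U|$, and the image of every coherent map containing $\sigma$ meets $Z_\sigma$.

Build a tree whose root is the empty injection. At a vertex $\sigma$, consider every $z\in Z_\sigma$ and $a\in\mathrm{adom}(A)$.

- If $\sigma(a)$ is undefined, create the child $\sigma\cup\{a\mapsto z\}$.
- Otherwise, *record* the pair $\{z,\sigma(a)\}$. Its members are distinct.

The tree has depth at most $n$. With $M=mn|U|$, at most $(n+1)M^{n+1}$ pairs are recorded.

Given a coherent $h$, start at the root. At a vertex $\sigma$ contained in $h$, choose $z\in Z_\sigma$ in the image of $h$, and let $a$ be its color. Either we move to a child contained in $h$, or the recorded pair $\{z,\sigma(a)\}$ has a single color under $h$. The second case must eventually occur.

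Thus $B$ passes only if the members of some recorded pair have the same name. This has probability at most $(n+1)M^{n+1}2^{-\ell}$. Choose $\ell$ to make both bounds at most $\varepsilon$. ∎

### 5.2 Numerals

A *numeral module* for a sequence $O\in\{0,1\}^{\mathbb N}$ is a set of rules that does not read the input. It defines relations $\mathrm{Num}$, $\mathrm{Zero}$ and $\mathrm{Next}$ that form a copy of $\mathbb N$ with zero and successor. It also defines a relation giving the value $O(n)$ for each numeral $n$. The *basic module* does this with two point masses, $\mathsf{Succ}[n]$ and $O[n]$.

**Lemma 5.2.** *Suppose that we have numerals and the graphs of finitely many bit sequences indexed by them. Every relation enumerated by a fixed oracle machine from these sequences is defined by a fixed set of Datalog rules.*

*Proof.* This is the usual simulation of a counter machine. Use one relation for each control state, with the counters as arguments. Increments, decrements and nonzero tests use $\mathrm{Next}$, and zero tests use $\mathrm{Zero}$. An oracle call has one rule for each of its two answers. ∎

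**Lemma 5.3.** *For every $O$ and $\varepsilon>0$, some set of rules over $\mathsf{Flip}$ and $\mathsf{Poisson}$ is a numeral module for $O$ with probability at least $1-\varepsilon$. If $O$ is not needed, all constants are rational.*

The proof, in the appendix, grows an infinite set by feeding Poisson draws back as parameters. It then orders that set by positive rules.

### 5.3 Proof of Theorem 3.4

The lower bound follows from Theorem 4.1. For the upper bound, fix a rational $\varepsilon>0$. Choose $k$ and a rational $\gamma\le\mathrm{gap}(q)+\varepsilon$ such that $q(A)-q_k(A)\le\gamma$ for all $A$.

**The acceptance rule.** Enumerate all pairs $(A_j,m_j)$, $j\ge1$, with $A_j$ over $\mathbb N$. Test $j$ is the test of Lemma 5.1 for $A_j,k,m_j$ and error $\varepsilon2^{-j}$. Let $\ell_j$ be its name length, and put

$$\tau_j=q_{k,m_j}(A_j)+\gamma/2.$$

Give each input value an infinite row of fair bits. Test $j$ uses the first $\ell_j$ of them as the name. Independently, draw $\xi$ uniformly from $[0,1]$. *Accept if the input passes some test $j$ with $\xi<\tau_j$.*

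Let $p(B)$ be the acceptance probability. Outside an event of probability at most $\varepsilon$, the input $B$ passes only tests $j$ for which it is a $(k,m_j)$-imitation of $A_j$. For these tests, $\tau_j\le q(B)+\gamma/2$. Hence

$$p(B)\le q(B)+\gamma/2+\varepsilon.$$

For each $m$, some test has $A_j\cong B$ and $m_j=m$. Thus $p(B)\ge\min(1,q_{k,m}(B)+\gamma/2)-\varepsilon$. Letting $m\to\infty$ gives

$$p(B)\ge q(B)-\gamma/2-\varepsilon.$$

The error is therefore at most $\gamma/2+\varepsilon$. It remains to implement the acceptance rule.

**The program.** Take a numeral module and define $\mathrm{Dom}$ by projecting the input relations. Add

$$\mathrm{Bit}(x,n,\mathsf{Flip}[1/2])\leftarrow\mathrm{Dom}(x),\mathrm{Num}(n),\qquad \mathrm{Coin}(n,\mathsf{Flip}[1/2])\leftarrow\mathrm{Num}(n).$$

The relation $\mathrm{Coin}$ holds the binary digits of $\xi$. Recursion on $\ell$, using the relations $c'=2c$ and $c'=2c+1$, defines $\mathrm{Name}(\ell,x,c)$. It says that the first $\ell$ bits of $x$ spell $c$.

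For a fixed $g$, the existence of a homomorphism satisfying (3) is expressed by a formula in $k+r$ variables $\mathbf y$. The formula is built with $\wedge$ and $\exists$ from input atoms, equalities, *true*, and name atoms. To write it, keep the distinguished tuple in $y_1,\dots,y_r$ and descend the tree of nodes. At each node, assert the facts and names of its bag. On passing to a child, keep the variables of the elements that stay, and requantify other variables for the elements that enter. Let $\Phi_j$ be the finite set of these formulas for test $j$, one for each $g$.

Code formulas by numerals. Lemma 5.2 provides the relations that parse the codes. It also provides $\mathrm{Active}(e)$, which holds if $e\in\Phi_j$ and $\xi<\tau_j$ for some $j$. This relation is r.e. in $\mathrm{Coin}$ and in an oracle $O$ that lists the rationals below each $\tau_j$. Add the rules

$$
\begin{aligned}
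\mathrm{Sat}(e,\mathbf y)&\leftarrow \mathrm{Atom}_\alpha(e),\ \alpha,\ \mathrm{Dom}(\mathbf y)\\
\mathrm{Sat}(e,\mathbf y)&\leftarrow \mathrm{NameAtom}_i(e,\ell,c),\ \mathrm{Name}(\ell,y_i,c),\ \mathrm{Dom}(\mathbf y)\\
\mathrm{Sat}(e,\mathbf y)&\leftarrow \mathrm{And}(e,e_1,e_2),\ \mathrm{Sat}(e_1,\mathbf y),\ \mathrm{Sat}(e_2,\mathbf y)\\
\mathrm{Sat}(e,\mathbf y)&\leftarrow \mathrm{Exists}_i(e,e_1),\ \mathrm{Sat}(e_1,\mathbf y[y_i:=z]),\ \mathrm{Dom}(y_i)\\
Q(y_1,\dots,y_r)&\leftarrow \mathrm{Sat}(e,\mathbf y),\ \mathrm{Active}(e).
\end{aligned}\tag{4}
$$

Here $\mathrm{Dom}(\mathbf y)$ abbreviates a conjunction. The atom $\alpha$ ranges over the finitely many input atoms and equalities in $\mathbf y$, and *true*. Equalities are implemented by identifying variables.

By induction on formulas, $\mathrm{Sat}$ is the satisfaction relation. No rule joins an input value with a numeral, so it does not matter if the two happen to be the same real. With the basic module, the program implements the acceptance rule. This settles class 1.

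**Flip and Poisson.** Use the module of Lemma 5.3 instead. Its draws are independent of the draws for $\mathrm{Bit}$ and $\mathrm{Coin}$, so the error grows by at most $\varepsilon$. This settles class 3.

Suppose that $q$ is monotone and semicomputable. Every $(k,m)$-imitation of $A$ contains one whose size is computably bounded. Namely, keep the images of the facts of the unravelling, and one fact for each remaining image element. Being an imitation is decidable, so $q_{k,m}(A)$ is the minimum of $q$ over a computable finite list. The numbers $\tau_j$ are then uniformly semicomputable, and no oracle is needed.

**Finite outcomes.** Suppose that we cut off the numerals of the basic module at a bound $K$. This only removes derivations, and every derivation is retained for large $K$. The acceptance probability for each $K$ is invariant under isomorphism. There are finitely many isomorphism types with $n$ values. So there is a bound $f(n)$ that loses at most $\varepsilon$ on each of them.

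Let $\mathsf{Less}$ be the indicator of $<$, and let $\mathsf{Pred}$ be the predecessor on $\mathbb N$, with $\mathsf{Pred}[0]=0$. Using these and $f$ as point masses, add

$$
\begin{aligned}
&\mathrm{Cmp}(x,y,\mathsf{Less}[x,y])\leftarrow\mathrm{Dom}(x),\mathrm{Dom}(y)\\
&\mathrm{Size}(x,1)\leftarrow\mathrm{Dom}(x)\\
&\mathrm{Size}(y,\mathsf{Succ}[n])\leftarrow\mathrm{Size}(x,n),\mathrm{Cmp}(x,y,1)\\
&\mathrm{Allowed}(f[n])\leftarrow\mathrm{Size}(x,n)\\
&\mathrm{Allowed}(\mathsf{Pred}[n])\leftarrow\mathrm{Allowed}(n).
\end{aligned}
$$

Let the module create the successor of $n$ only if $\mathrm{Allowed}(n)$ holds. On an input with $n$ values, it creates finitely many numerals, including all those up to $f(n)$. Every outcome is finite, and the error grows by at most $\varepsilon$. This settles class 2. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## 6. Self-Conjugacy

We now ask when observations can be removed. We allow the rules to be rewritten and auxiliary relations to be added. Call a program with observations *marginally self-conjugate* if its posterior query can be approximated with arbitrarily small error by Borel programs without observations. Theorem 3.4 gives the following.

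**Corollary 6.1.** *Let a program with observations have only legal inputs and a generic posterior query $q$. It is marginally self-conjugate if and only if $\mathrm{gap}(q)=0$.*

A positive gap also rules out approximating the joint posterior arbitrarily well in total variation. We apply the criterion to two standard models.

### 6.1 Parity Checks

Let $q_\oplus$ be the posterior query of program (1). Every input is legal, since the zero assignment satisfies all checks. The posterior is uniform on the solutions, so $q_\oplus$ takes the values $1/2$ and $1$. Solutions pull back along homomorphisms, so Proposition 3.6 applies.

**Theorem 6.2.** *The gap of $q_\oplus$ is $1/2$. Every Borel program has error at least $1/4$ on $q_\oplus$.*

*Proof.* We use the failure of bounded treewidth duality for linear equations [11] (see also [4]). It states that for every $k$ there is an unsatisfiable system $S$ over $\mathbb F_2$, with equations of the forms $x+y+z=0$ and $x=1$, such that every system of treewidth less than $k+3$ with a homomorphism to $S$ is satisfiable.

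Let $k\ge3$. Merge the variables that have an equation $x=1$ into one distinguished value $a$, and keep the ternary equations. Call the result $A$. Since $S$ is unsatisfiable, $a$ occurs in a check and is forced to be zero. So $q_\oplus(A)=1$.

For each fact of $U_{k,m}(A)$, choose an equation of $S$ that gave rise to its projection. Replace each occurrence of the distinguished element in that fact by a new variable $x$, and add the equation $x=1$. The resulting system has treewidth less than $k+3$. It maps to $S$, with the new variables sent to the corresponding variables of the chosen equations. So it is satisfiable.

Hence $U_{k,m}(A)$ has a solution in which the distinguished element is $1$, and $q_\oplus(U_{k,m}(A))=1/2$ for every $m$. Proposition 3.6 gives the gap, and Theorem 4.1 gives the error bound. ∎

### 6.2 The Ising Model

Fix $1/2<\alpha<1$ and $0<\beta<1$. Over a binary input relation $E$, take the rules

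$$\mathrm{Spin}(x,\mathsf{Flip}[\alpha])\leftarrow\mathrm{Dom}(x),\qquad \mathrm{Bond}(x,y,\mathsf{Flip}[\beta])\leftarrow E(x,y),\qquad Q(x)\leftarrow\mathrm{Spin}(x,1).$$

Observe that $x$ and $y$ have equal spins whenever $\mathrm{Bond}(x,y,1)$ holds. The posterior on spins is the ferromagnetic Ising model with a positive external field.

**Theorem 6.3.** *For all $1/2<\alpha<1$ and $0<\beta<1$, this program is marginally self-conjugate.*

The proof is in the appendix. It needs no bound on the degrees or the treewidth of the input, and no assumption on the temperature.

## 7. Beyond Borel Discrete Distributions

The lower bound rests on collisions of names. We now consider three ways to avoid them. Let $\mathsf{Unif}$ be the uniform distribution on $[0,1]$. For programs that use it, a fair chase makes an independent draw at the first occurrence of each key. As before, a fact counts if it is derived at some finite stage.

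**Theorem 7.1.** *Every monotone generic query $q$ is computed with error zero by each of the following:*

*(a) a program that uses Borel discrete distributions and $\mathsf{Unif}$;*

*(b) a Borel program conditioned on one key constraint, with every input legal;*

*(c) a program with discrete distributions that need not be Borel, provided that $2^{\aleph_0}<\aleph_\omega$.*

*If $q$ is semicomputable, then $\mathsf{Flip}$ and $\mathsf{Unif}$ with rational constants suffice in (a).*

In (a) and (c), monotonicity is also necessary, since enlarging the input while keeping the draws only adds facts. Part (c) uses the following form of Kuratowski's argument [19], proved in the appendix.

**Lemma 7.2.** *If $|Z|\le\aleph_d$ with $d$ finite, then there is a partial function $\nu:Z^d\times Z\to\mathbb N$ with two properties. Each $\nu(\mathbf w,\cdot)$ is injective on its domain. Every finite nonempty $X\subseteq Z$ lies in the domain of $\nu(\mathbf w,\cdot)$ for some $\mathbf w\in X^d$.*

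*Proof of Theorem 7.1.* Suppose that we have a relation $\mathrm{Name}(\mathbf w,x,c)$, independent of $\xi$, that almost surely satisfies two conditions. For each *context* $\mathbf w$, it is a partial injection from input values to numerals. For some context, it is total.

For a pointed instance $A$ over $\mathbb N$, let $\varphi_A$ say that the distinguished values have the names $\mathbf a$, and that for every fact $R(\mathbf c)$ of $A$ some $R$-fact has values named $\mathbf c$. Each fact can be quantified separately, so the number of variables is bounded independently of $A$.

Use the rules (4) with the context as an extra argument of $\mathrm{Sat}$. Declare $\varphi_A$ active if $\xi<q(A)$. If $\varphi_A$ holds on $B$ in some context, then $A$ embeds in $B$, and so $q(A)\le q(B)$. In a total context, $\varphi_A$ holds for a copy $A$ of $B$. Thus $B$ is accepted exactly when $\xi<q(B)$. It remains to supply the names. We use the basic module throughout.

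(a) Define $\mathrm{Neq}(x,y)$ to hold if the rows of $x$ and $y$ in $\mathrm{Bit}$ differ somewhere. Almost surely this is inequality on the input values. Add

$$
\begin{aligned}
&\mathrm{Len}(0,o)\leftarrow\mathrm{Zero}(o)\qquad\qquad \mathrm{Free}(0,x)\leftarrow\mathrm{Dom}(x)\\
&\mathrm{Ext}(w,x,\mathsf{Unif})\leftarrow\mathrm{Free}(w,x)\\
&\mathrm{Len}(w',n')\leftarrow\mathrm{Ext}(w,x,w'),\mathrm{Len}(w,n),\mathrm{Next}(n,n')\\
&\mathrm{Name}(w',x,n)\leftarrow\mathrm{Ext}(w,x,w'),\mathrm{Len}(w,n)\\
&\mathrm{Name}(w',y,n)\leftarrow\mathrm{Ext}(w,x,w'),\mathrm{Name}(w,y,n)\\
&\mathrm{Free}(w',y)\leftarrow\mathrm{Ext}(w,x,w'),\mathrm{Free}(w,y),\mathrm{Neq}(x,y).
\end{aligned}
$$

Almost surely the uniform draws are distinct and nonzero. The contexts then correspond to the repetition-free lists of input values, and names are positions in a list. If $q$ is semicomputable, no oracle is needed, and $\mathrm{Next}(n,\mathsf{Unif})\leftarrow\mathrm{Num}(n)$ replaces the successor rule.

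(b) Use a single context and the rule $\mathrm{Name}(x,\mathsf{Geo}[1/2])\leftarrow\mathrm{Dom}(x)$. Impose the constraint that the second attribute of $\mathrm{Name}$ is a key. This event has positive probability and is independent of $\xi$.

(c) Apply Lemma 7.2 to $Z=\mathbb R$. Use $\nu$ as a point mass, with value $-1$ where it is undefined. Evaluate it on all tuples of input values, and keep the results that are numerals. ∎

The construction in (a) has finitely many contexts. The cut-off of Section 5.3 therefore makes its outcomes almost surely finite, at the cost of an arbitrarily small error. So the separation between discrete and continuous distributions on $q_\oplus$ does not depend on how infinite runs are treated.

**Corollary 7.3.** *Allow arbitrary discrete parameterized distributions, as in [5]. If $2^{\aleph_0}<\aleph_\omega$, then some program computes $q_\oplus$ exactly. Otherwise every program has error at least $1/4$ on it. If ZFC is consistent, it does not decide whether $q_\oplus$ is expressible.*

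*Proof.* The first claim is Theorem 7.1(c). The second follows from Theorem 4.1 and the gap computed in Theorem 6.2. Both $2^{\aleph_0}=\aleph_1$ and $2^{\aleph_0}=\aleph_{\omega+1}$ are consistent relative to ZFC [15]. ∎

## 8. Extensions and Future Work

### 8.1 The Domain of Input Values

Theorem 4.1 uses the convention of [5] that inputs may contain arbitrary reals. If the input values are promised to be natural numbers, they can serve as their own names, and the proof of Theorem 7.1 applies.

One may instead treat input values as a separate sort of identifiers that never occur as parameters or constants. The validity of a certificate then does not depend on $\mathbf x$, and Lemma 4.3 is not needed. Our programs for classes 1 and 3 respect this discipline. So the formula of Theorem 3.4 holds for these two classes over any infinite set of identifiers.

### 8.2 Joint Distributions and Efficiency

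Our construction uses a single threshold $\xi$ for all answers, and so gives no control over their correlations. Characterizing the expressible joint laws remains open, and with it the joint form of self-conjugacy. It is also open which queries of gap zero have programs with a polynomial-size chase.

## 9. Concluding Remarks

The imitation gap determines how well generative Datalog with Borel discrete distributions can approximate a generic query. Flip and Poisson already provide the full power of this language in that sense. Unlike in sequential languages, continuous distributions and observations cannot in general be simulated by discrete sampling. They supply collision-free names for the database, and with such names every monotone generic query is expressible.

## Appendix A. Additional Proofs

### A.1 Proof of Lemma 4.3

Suppose first that the sets are Borel. Some $E_c\cap[0,1]^n$ has measure $\lambda>0$. Put $N=N(c)$, and choose $N$ independent uniform points for each coordinate. Apply Jensen's inequality $\int g^N\ge(\int g)^N$ once per coordinate. It shows that all $N^n$ combinations lie in $E_c$ with probability at least $\lambda^{N^n}>0$. The chosen points are almost surely distinct, so the required box exists.

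Now suppose that $2^{\aleph_0}\ge\aleph_n$. Choose disjoint sets $Z_i\subseteq\mathbb R\setminus V$ with $|Z_i|=\aleph_i$. We show by induction on $i$ that every countable cover $(E_c)$ of $Z_1\times\dots\times Z_i$ has a member containing a box with sides of size $N(c)$. For $i=1$, some member is infinite.

For $i>1$, apply the induction hypothesis to the sections at each $z\in Z_i$. This gives an index $c_z$ and a finite box in the first $i-1$ coordinates. There are at most $\aleph_{i-1}$ such pairs, so infinitely many $z$ give the same pair. Take $N(c_z)$ of them as the last side. ∎

### A.2 Proof of Lemma 5.3

**An infinite set.** For a large integer $s$, take the facts $\mathrm{Seen}(1),\dots,\mathrm{Seen}(s)$ and the rules

$$\mathrm{Draw}(x,y,\mathsf{Poisson}[x])\leftarrow\mathrm{Seen}(x),\mathrm{Seen}(y),\qquad \mathrm{Seen}(z)\leftarrow\mathrm{Draw}(x,y,z).$$

Let $c=\inf_{M\ge1}\Pr[\mathsf{Poisson}[M]>M]$, where $M$ ranges over integers. Each term is positive and the terms tend to $1/2$, so $c>0$.

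Start with $S_0=\{1,\dots,s\}$. At stage $t$, examine the $s+t$ draws with $x=\max S_t$ and $y\in S_t$. If one exceeds $\max S_t$, add the largest to form $S_{t+1}$. The maximum increases, so each stage examines new keys. The probability that some stage fails is at most $\sum_t(1-c)^{s+t}$, which is at most $\varepsilon/2$ for large $s$. Otherwise $\mathrm{Seen}$ is infinite.

**Inequality.** Add

$$\mathrm{Tag}(x,y,\mathsf{Flip}[1/2])\leftarrow\mathrm{Seen}(x),\mathrm{Seen}(y),\qquad \mathrm{Diff}(x,x')\leftarrow\mathrm{Tag}(x,y,0),\mathrm{Tag}(x',y,1).$$

The relation $\mathrm{Diff}$ never relates a value to itself. If $\mathrm{Seen}$ is infinite, it almost surely relates every two distinct members.

**Successor.** Define a sequence $v_0,v_1,\dots$ that begins with $1,\dots,s$. Given $v_0,\dots,v_n$ with $n\ge s-1$, scan the pairs $(v_i,v_j)$ with $i,j\le n$ in lexicographic order of $(i,j)$. Let $v_{n+1}$ be the first draw that is not among $v_0,\dots,v_n$. Such a draw exists, since otherwise $\mathrm{Seen}$ would be finite.

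Take the facts $\mathrm{Zero}(1)$, $\mathrm{Tail}(s)$ and $\mathrm{Next}(i,i+1)$ for $1\le i<s$. Let $\mathrm{Num}$ be reachability from $\mathrm{Zero}$, and let $\mathrm{Le}$ be the reflexive transitive closure of $\mathrm{Next}$ on $\mathrm{Num}$. Add

$$
\begin{aligned}
\mathrm{Out}(z,o)&\leftarrow\mathrm{Zero}(o),\mathrm{Diff}(z,o)\\
\mathrm{Out}(z,u')&\leftarrow\mathrm{Out}(z,u),\mathrm{Next}(u,u'),\mathrm{Diff}(z,u')\\
\mathrm{Scan}(u,o,o)&\leftarrow\mathrm{Tail}(u),\mathrm{Zero}(o)\\
\mathrm{Old}(u,x,y)&\leftarrow\mathrm{Scan}(u,x,y),\mathrm{Draw}(x,y,z),\mathrm{Le}(z,u)\\
\mathrm{Scan}(u,x,y')&\leftarrow\mathrm{Old}(u,x,y),\mathrm{Next}(y,y'),\mathrm{Le}(y',u)\\
\mathrm{Scan}(u,x',o)&\leftarrow\mathrm{Old}(u,x,u),\mathrm{Next}(x,x'),\mathrm{Le}(x',u),\mathrm{Zero}(o)\\
\mathrm{Next}(u,z)&\leftarrow\mathrm{Scan}(u,x,y),\mathrm{Draw}(x,y,z),\mathrm{Out}(z,u)\\
\mathrm{Tail}(z)&\leftarrow\mathrm{Tail}(u),\mathrm{Next}(u,z).
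\end{aligned}
$$

The intended meanings are as follows.

- $\mathrm{Next}$ is $\{(v_n,v_{n+1}):n\ge0\}$, and $\mathrm{Tail}$ is $\{v_n:n\ge s-1\}$.
- $\mathrm{Out}(z,v_n)$ says that $z$ is in $\mathrm{Seen}$ but not among $v_0,\dots,v_n$.
- $\mathrm{Scan}(v_n,x,y)$ says that the scan at stage $n$ reaches $(x,y)$.
- $\mathrm{Old}(v_n,x,y)$ says that it reaches this pair and finds no new value there.

These relations are closed under the rules, so nothing else is derived. By induction on $n$, and then on the position in the scan, all their facts are derived. We thus obtain numerals.

**The oracle.** We store $O$ in the bias of a coin, a known device (cf. [1]). Put $\theta=\sum_{i\ge0}2\,O(i)\,3^{-i-1}$, and draw $\mathsf{Flip}[\theta]$ once for each numeral.

The Cantor intervals determined by the first $i+1$ digits are at distance at least $3^{-i-1}$ from one another. So an estimate of $\theta$ with error less than $3^{-i-1}/2$ determines $O(i)$. By Chebyshev's inequality, the mean of a computable number of draws gives such an estimate, except with probability $\varepsilon2^{-i-2}$. Lemma 5.2 implements this decoding. All digits are correct with probability at least $1-\varepsilon/2$, and $\theta$ is the only constant that may be irrational. ∎

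### A.3 Proof of Theorem 6.3

Let $q$ be the posterior query. It is generic, and every input is legal. We use the Griffiths inequalities [12, 16]: in a ferromagnetic Ising model with nonnegative fields, the probability that a spin is $1$ is nondecreasing in every coupling and every field. In particular, it does not decrease when edges or vertices are added, or when spins are pinned to $1$. Loops have no effect and are ignored.

We show that $q_2(A)=q(A)$. Let $A$ have $n$ values and distinguished value $a$. Let $B$ be a $(2,m)$-imitation with $m$ large, and put $U=U_{2,n}(A)$.

By the pigeonhole principle, at least $m'=m/2^{|U|}$ of the witnessing maps agree on which elements of $U$ they send to shared elements. Keep only these maps, and call those elements of $U$ *fixed*. Every retained map sends a fixed element of color $x$ to the unique shared element $b_x$ of that color. The distinguished element is fixed.

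Grow a set $R\subseteq\mathrm{adom}(A)$, starting from $\{a\}$. Each $x\in R$ comes with a node $t_x$ such that $\iota_{t_x}(x)$ is fixed, and $t_a$ is the root. For each edge between $x\in R$ and a value $y$, let $t'$ be the child of $t_x$ with bag $\{a,x,y\}$.

- If $\iota_{t'}(y)$ is fixed, then $B$ has the corresponding edge between $b_x$ and $b_y$. If $y\notin R$, add it to $R$ with $t_y=t'$.
- Otherwise, call $x$ *exposed*. Then $b_x$ has a private neighbor in the image of every retained map.

All nodes used have depth at most $n$. Every edge of $A$ at an unexposed member of $R$ has both ends in $R$, and has a copy in $B$. By dividing the retained maps into $n$ groups, we also give every exposed $b_x$ at least $\lfloor m'/n\rfloor$ private neighbors, all of them distinct.

Keep only the vertices $b_x$ for $x\in R$, the copied edges, and these neighbors as pendant vertices. This does not increase the marginal at $b_a$. Each pendant vertex multiplies the odds of spin $1$ at its neighbor by

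$$\frac{1-(1-\alpha)\beta}{1-\alpha\beta}>1.$$

As $m\to\infty$, the marginal therefore tends to the one obtained by pinning all exposed vertices to $1$. The convergence is uniform in $B$, since there are finitely many choices of $R$ and its exposed subset.

In $A$, the exposed vertices separate the rest of $R$ from the vertices outside $R$. So the pinned marginal equals the marginal at $a$ in $A$ with the same vertices pinned, which is at least $q(A)$. Hence $q_2(A)=q(A)$, the gap is zero, and Corollary 6.1 applies. ∎

### A.4 Proof of Lemma 7.2

We use induction on $d$. For $d=0$, take an injection of $Z$ into $\mathbb N$.

If $|Z|\le\aleph_{d+1}$, well-order $Z$ so that every segment $Z_w=\{z:z\le w\}$ has size at most $\aleph_d$. Let $\nu_w$ be the function given by the induction hypothesis for $Z_w$. Put $\nu((w,\mathbf w'),z)=\nu_w(\mathbf w',z)$ whenever the right-hand side is defined. Injectivity is inherited. Given a finite nonempty $X$, let $w$ be its maximum in the well-order, and apply the induction hypothesis to $X\subseteq Z_w$. ∎
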